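# A short proof of the Matúš–Rauh correspondence for the divergence from an exponential family

Claude

*Autonomous unpublished manuscript*

***Abstract*—For an exponential family on a finite set whose closure is not the whole simplex, Matúš and Rauh showed that two maximization problems have corresponding quasi-critical measures, critical measures and local maximizers. One problem concerns the information divergence from the family, the other an explicit function on the boundary of a polytope. A short proof of their theorem is given. Up to an increasing transformation, both objectives are partial maxima of a single difference of divergences, and the correspondence is read off from the cases of equality. The only fact used about exponential families is the existence and uniqueness of the projection that occurs in the statement.**

## I. Introduction

Fix a finite set $Z$, a nonzero measure $\nu$ on it and a mapping $f\colon Z\to\mathbb R^d$. Points of $\nu$-measure zero play no role, so $\nu$ is taken to be positive. A vector $v\in\mathbb R^Z$ is viewed as a signed measure, with support $s(v)$ and positive and negative parts $v^\pm$. The simplex of probability measures (pm's) on $Z$ is $\mathcal P$. For a measure $\mu$ that is positive on $s(v)$, put

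$$\overline D(v\|\mu)=\sum_{z\in s(v)}v(z)\ln\frac{|v(z)|}{\mu(z)} .$$

When $v$ is a pm $P$, this is the information divergence $D(P\|\mu)$. When $v(Z)=0$, it is homogeneous: $\overline D(cv\|\mu)=c\,\overline D(v\|\mu)$ for $c>0$.

The pm's proportional to $e^{\langle\vartheta,f\rangle}\nu$, $\vartheta\in\mathbb R^d$, form the *exponential family* $\mathcal E$, and $D(P\|\mathcal E)=\inf_{R\in\mathcal E}D(P\|R)$. The *kernel* of the family and its set of normalized elements are

$$\mathcal K=\Big\{v\in\mathbb R^Z\colon v(Z)=0,\ \sum_z v(z)f(z)=0\Big\},\qquad \mathcal U=\{u\in\mathcal K\colon u^+(Z)=1\}.$$

Ay [2] and Rauh [8], respectively, posed the problems

(A) maximize $D(P\|\mathcal E)$ over $P\in\mathcal P$,

(B) maximize $\overline D(u\|\nu)$ over $u\in\mathcal U$.

They are linked through a classical fact [3], [5]: *for every $P\in\mathcal P$, the closure $cl(\mathcal E)$ meets $P+\mathcal K$ in exactly one point.* This point is the generalized *rI*-projection $\pi P$. Writing $[v]=v/v^+(Z)$ for nonzero $v\in\mathcal K$, define

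$$\Psi(P)=[P-\pi P]\in\mathcal U,\qquad P\in\mathcal P\setminus cl(\mathcal E).$$

Rauh [8] related the global maximizers of the two problems. Matúš and Rauh [7] proved that, if $cl(\mathcal E)\ne\mathcal P$, then $\Psi$ also matches the quasi-critical measures, the critical measures and the local maximizers. Their key inequality, (1) below, is obtained by maximizing the divergence from an auxiliary family of codimension one and applying the first order conditions of [6]. Their treatment of criticality uses the description of $cl(\mathcal E)$ by faces, and orthogonal projectors in the parameter space. The later extension to Bregman divergences [9] keeps the auxiliary families and does not treat critical measures. For local maximizers it assumes a uniqueness property which, for the information divergence, again comes from first order conditions.

None of these tools is needed here. Both problems are compared with the maximization of

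$$G(P,Q)=D(P\|\nu)-D(Q\|\nu)$$

over pairs of pm's with $P-Q\in\mathcal K$. Fixing $P$ and optimizing gives the objective of (A). Fixing the direction $[P-Q]$ and optimizing gives an increasing function of the objective of (B). The second step uses only the two standard bounds on the entropy of a mixture, combined as in the continuity estimates of Audenaert et al. [1].

Section II states the theorems. Section III computes the two partial maxima. Section IV deals with quasi-criticality and Section V with criticality. The proofs are completed in Section VI, and Section VII gives an example.

## II. Main results

The following definitions are those of [7]. Let $R^Y$ denote a pm $R$ conditioned on a set $Y$. For $P\in\mathcal P\setminus cl(\mathcal E)$ and $\Pi=\pi P$, consider the conditions

(A₁) $P=\Pi^{s(P)}$;

(A₂) $f$ maps $s(\Pi)$ and $Z\setminus s(\Pi)$ into two distinct parallel hyperplanes;

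(A₃) $D(P'\|\mathcal E^\Pi)\le D(P\|\mathcal E)$ for all pm's $P'$ on $Z\setminus s(\Pi)$, where

$$\mathcal E^\Pi=\{R^{Z\setminus s(\Pi)}\colon R\in\mathcal E,\ R^{s(\Pi)}=\Pi\}.$$

The last two are void if $s(\Pi)=Z$. The pm $P$ is *quasi-critical* when (A₁) and (A₂) hold, and *critical* when all three hold.

For $u\in\mathcal U$ and $v\in\mathcal K$, abbreviate

$$\alpha(v)=\sum_{z\in s(u)}v(z)\ln\frac{|u(z)|}{\nu(z)}+\sum_{z\in s(v)\setminus s(u)}v(z)\ln\frac{|v(z)|}{\nu(z)},$$

$$\beta(v)=v(s(u^+))+v^+(Z\setminus s(u)),$$

and consider the conditions

(B₀) $\alpha(v)\le\beta(v)\,\overline D(u\|\nu)$ for all $v\in\mathcal K$;

(B₁) $\alpha(v)=\beta(v)\,\overline D(u\|\nu)$ for all $v\in\mathcal K$ with $s(v)\subseteq s(u)$;

(B₂) $v(s(u))=0$ for all $v\in\mathcal K$.

The signed measure $u$ is *quasi-critical* when (B₁) and (B₂) hold, and *critical* when all three hold.

**Theorem 1** ([7, Theorem 1]). *Assume $cl(\mathcal E)\neq\mathcal P$. Then $P\mapsto\Psi(P)$ and $u\mapsto u^+$ are mutually inverse bijections between*

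*(i) the quasi-critical measures of* (A) *and those of* (B)*,*

*(ii) the critical measures of* (A) *and those of* (B)*,*

*(iii) the local maximizers of* (A) *and those of* (B)*.*

*In both problems every local maximizer is critical.*

The last sentence is imported in [7] from [6] and [8]. Here it is proved along with the rest. The argument also gives the second theorem of [7].

**Theorem 2** ([7, Theorem 2]). *For $P\in\mathcal P\setminus cl(\mathcal E)$ and $u\in\mathcal U$,*

$$D(P\|\mathcal E)\le\ln\big[1+e^{\overline D(\Psi(P)\|\nu)}\big],\tag{1}$$

$$\overline D(u\|\nu)\le\ln\big[e^{D(u^+\|\mathcal E)}-1\big].\tag{2}$$

*Equality holds in* (1) *exactly when $\Psi(P)^+=P$, and in* (2) *exactly when $\Psi(u^+)=u$.*

## III. Preliminaries

The orthogonal complement $\mathcal K^\perp\subseteq\mathbb R^Z$ consists of the functions $\langle\vartheta,f\rangle+t$. Thus $\mathcal E$ is the set of pm's proportional to $e^\varphi\nu$ with $\varphi\in\mathcal K^\perp$. Every linear space of signed measures of total mass zero is a kernel: take a basis of its orthogonal complement as the coordinates of $f$.

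**Lemma 1.** *If $P,Q\in\mathcal P$ and $P-Q\in\mathcal K$, then $G(P,Q)\le D(P\|\mathcal E)$, with equality exactly when $Q=\pi P$. Moreover, $s(P)\subseteq s(\pi P)$ and $\pi$ is continuous.*

*Proof:* For $R\in\mathcal E$ the function $\ln(R/\nu)$ is orthogonal to $P-Q$, so

$$D(P\|R)=G(P,Q)+D(Q\|R).$$

Taking infima gives $D(P\|\mathcal E)=G(P,Q)+D(Q\|\mathcal E)$. The last term is nonnegative. It vanishes exactly when $Q\in cl(\mathcal E)$, that is, when $Q=\pi P$.

If $Q=\pi P$ and $R\to\pi P$ in the display, then $D(P\|R)$ stays bounded, which forces $s(P)\subseteq s(\pi P)$. Finally, $\pi$ is continuous because its graph $\{(P,Q)\in\mathcal P\times cl(\mathcal E)\colon P-Q\in\mathcal K\}$ is compact. ∎

For $u\in\mathcal U$ put

$$a=e^{\overline D(u\|\nu)},\qquad F(u)=\ln(1+a),\qquad Q_u=\frac{u^++a\,u^-}{1+a}.$$

Then $u^+-Q_u=\frac a{1+a}u$, so $[u^+-Q_u]=u$. Since $F$ is a strictly increasing function of $\overline D(\cdot\|\nu)$, it can serve as the objective of (B).

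**Lemma 2.** *If $P,Q\in\mathcal P$ are distinct, $P-Q\in\mathcal K$ and $u=[P-Q]$, then $G(P,Q)\le F(u)$, with equality exactly when $(P,Q)=(u^+,Q_u)$.*

*Proof:* Let $c=(P-Q)^+(Z)\in(0,1]$. Write $\min(P,Q)=(1-c)M$ with a pm $M$, so that

$$P=(1-c)M+c\,u^+,\qquad Q=(1-c)M+c\,u^-.$$

Let $h$ be the binary entropy. The convexity of $x\ln x$ and the inequality $(x+y)\ln(x+y)\ge x\ln x+y\ln y$ give, respectively,

$$\begin{aligned}D(P\|\nu)&\le(1-c)D(M\|\nu)+c\,D(u^+\|\nu),\\ D(Q\|\nu)&\ge(1-c)D(M\|\nu)+c\,D(u^-\|\nu)-h(c).\end{aligned}$$

Subtracting, and using $D(u^+\|\nu)-D(u^-\|\nu)=\ln a$,

$$G(P,Q)\le c\ln a+h(c)\le\ln(1+a).\tag{3}$$

The last inequality holds because its gap is the divergence of $(c,1-c)$ from $(\frac a{1+a},\frac1{1+a})$.

Equality throughout forces $c=\frac a{1+a}<1$, and then $M=u^+$ by strict convexity. Hence $(P,Q)=(u^+,Q_u)$. Conversely, this pair has $c=\frac a{1+a}$ and $M=u^+$. All the inequalities are then tight, because $M$ and $u^-$ have disjoint supports. ∎

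**Remark 1.** The first inequality in (3) is the commutative case of [1, eq. (59)], and its derivation is the one in [1, Section 1]. A related bound appears in [4]. The pm $Q_u$ and inequality (5) below go back to [8, Lemma 2 and eq. (20)]. A comparison of $G$ with the objective of (B), made through families of codimension one, occurs in the proof of [9, Lemma 5.4].

Call $P\in\mathcal P$ and $u\in\mathcal U$ *matched* if the two optimal pairs $(P,\pi P)$ and $(u^+,Q_u)$ coincide. Lemmas 1 and 2 give

$$D(P\|\mathcal E)=G(P,\pi P)\le F(\Psi(P)),\qquad P\in\mathcal P\setminus cl(\mathcal E),\tag{4}$$

$$F(u)=G(u^+,Q_u)\le D(u^+\|\mathcal E),\qquad u\in\mathcal U.\tag{5}$$

Here (4) is tight exactly when $P$ and $\Psi(P)$ are matched, and (5) exactly when $u^+$ and $u$ are matched. As $F>0$, (5) also shows that $u^+\notin cl(\mathcal E)$, so $\Psi(u^+)$ is defined.

**Lemma 3.** *A pm $P$ and $u\in\mathcal U$ are matched if and only if $P=u^+$ and $\Psi(P)=u$. In that case $D(P\|\mathcal E)=F(u)$.*

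*Proof:* If they are matched, then $P=u^+$ and $\Psi(P)=[u^+-Q_u]=u$. If $P=u^+$ and $\Psi(P)=u$, then (4) and (5) are opposite inequalities between $D(P\|\mathcal E)$ and $F(u)$. So both are tight, and $P$ and $u$ are matched. ∎

## IV. Quasi-criticality

Given $u\in\mathcal U$, write $S=s(u)=s(Q_u)$ and $T=Z\setminus S$, and define the linear form

$$\ell(v)=\sum_{z\in S}v(z)\ln\frac{Q_u(z)}{\nu(z)},\qquad v\in\mathcal K.$$

The ratio $|u|/Q_u$ equals $1+a$ on $s(u^+)$ and $(1+a)/a$ on $s(u^-)$. Hence, as also computed in [7],

$$\sum_{z\in S}v(z)\ln\frac{|u(z)|}{\nu(z)}=\ell(v)+v(s(u^+))\,\overline D(u\|\nu)\qquad\text{if }v(S)=0.\tag{6}$$

In particular, (B₁) says that $\ell(v)=0$ for all $v\in\mathcal K$ with $s(v)\subseteq S$.

**Lemma 4.** *If $P\in\mathcal P\setminus cl(\mathcal E)$ satisfies* (A₁)*, then it is matched with $\Psi(P)$. If $u\in\mathcal U$ is quasi-critical, then it is matched with $u^+$.*

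*Proof:* By (A₁), $\pi P=tP$ on $s(P)$ for a constant $t$, and $t<1$ because $\pi P\ne P$. So $(P-\pi P)^+=(1-t)P$, whence $\Psi(P)^+=P$, and Lemma 3 applies.

For the second claim let $\Pi=\pi u^+$ and $v=\Pi-Q_u\in\mathcal K$. By (B₂), $\Pi(S)=Q_u(S)=1$. Thus $s(v)\subseteq S$, and $\ell(v)=0$ by (B₁). Therefore

$$G(\Pi,Q_u)=D(\Pi\|Q_u)+\ell(v)\ge0=D(\Pi\|\mathcal E).$$

Lemma 1 now gives $Q_u=\pi\Pi=\Pi$. ∎

**Lemma 5.** *If $P$ and $u$ are matched, then* (A₁) *and* (B₁) *hold, and* (A₂) *is equivalent to* (B₂)*.*

*Proof:* Conditioning $\pi P=Q_u$ on $s(u^+)$ gives $u^+$, which is (A₁).

By Lemma 1, $Q_u$ minimizes $D(\cdot\|\nu)$ over the pm's in $P+\mathcal K$. For $v\in\mathcal K$ with $s(v)\subseteq S$, these include $Q_u+\varepsilon v$ when $|\varepsilon|$ is small. The derivative of $D(Q_u+\varepsilon v\|\nu)$ at $\varepsilon=0$ is $\ell(v)$, so $\ell(v)=0$. This is (B₁).

If $T$ is empty, both (A₂) and (B₂) hold. Otherwise (A₂) says that some function $\langle\vartheta,f\rangle+t$ equals $1$ on $S$ and $0$ on $T$. This means that the indicator of $S$ lies in $\mathcal K^\perp$, which is (B₂). ∎

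## V. Criticality

As in [7, Section V], condition (B₀) is reduced to an instance of (B) on $T$. Here one change of reference measure performs the reduction and also identifies $\mathcal E^\Pi$.

**Lemma 6.** *If $P$ and $u$ are matched and quasi-critical, then* (A₃) *is equivalent to* (B₀)*.*

*Proof:* By (B₂) and (6), condition (B₀) reads

$$\ell(v)+\overline D(v|_T\|\nu)\le v^+(T)\,\overline D(u\|\nu),\qquad v\in\mathcal K.$$

If $T$ is empty, this holds by (B₁), and (A₃) is void. Let $T$ be nonempty.

By (B₁), the linear form $\ell(v)$ on $\mathcal K$ depends only on $v|_T$. So there is $g\in\mathbb R^T$ with $\ell(v)=-\sum_{z\in T}v(z)g(z)$ for all $v\in\mathcal K$. Let $\mu$ equal $\Pi=Q_u$ on $S$ and $e^g\nu$ on $T$. Then $\ln(\mu/\nu)\in\mathcal K^\perp$, and (B₀) becomes

$$\overline D(w\|\mu)\le w^+(T)\,\overline D(u\|\nu),\qquad w\in\mathcal K'=\{v|_T\colon v\in\mathcal K\}.\tag{7}$$

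By (B₂), every $w\in\mathcal K'$ has total mass zero. By homogeneity, it is enough to require (7) when $w^+(T)=1$.

Since $\ln(\mu/\nu)\in\mathcal K^\perp$, the family $\mathcal E$ consists of the pm's $R$ proportional to $e^\varphi\mu$ with $\varphi\in\mathcal K^\perp$. The equation $R^S=\Pi$ says that $\varphi$ is constant on $S$, and the constant can be subtracted without changing $R$. A function vanishing on $S$ is orthogonal to $\mathcal K$ exactly when its restriction to $T$ is orthogonal to $\mathcal K'$. So $\mathcal E^\Pi$ is the exponential family on $T$ with reference measure $\mu|_T$ and kernel $\mathcal K'$.

By Lemma 3, (A₃) says that $D(\cdot\|\mathcal E^\Pi)$ is bounded above by $F(u)$. This is automatic on $cl(\mathcal E^\Pi)$. By (4) and (5) applied to $\mathcal E^\Pi$, the bound therefore holds if and only if

$$\ln\big[1+e^{\overline D(w\|\mu)}\big]\le F(u)\qquad\text{for all }w\in\mathcal K'\text{ with }w^+(T)=1.$$

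This is (7). ∎

The next lemma contains all that is needed about first order conditions. Its assertions are known from [2], [6], [8], and the expansion in the second half of the proof is that of [8, Proposition 6].

**Lemma 7.** *Assume $cl(\mathcal E)\ne\mathcal P$. A local maximizer $P$ of* (A) *lies outside $cl(\mathcal E)$ and satisfies* (A₁)*. A local maximizer $u$ of* (B) *is critical.*

*Proof:* The assumption gives $\mathcal K\ne\{0\}$. So every nonempty open subset of $\mathcal P$ contains two distinct pm's with difference in $\mathcal K$, and at most one of them is in $cl(\mathcal E)$. Thus $D(\cdot\|\mathcal E)$ cannot vanish on a neighborhood of $P$, and $P\notin cl(\mathcal E)$.

Let $\Pi=\pi P$, and let $w(Z)=0$ and $s(w)\subseteq s(P)\subseteq s(\Pi)$. For small $|\varepsilon|$, Lemma 1 gives

$$G(P+\varepsilon w,\Pi+\varepsilon w)\le D(P+\varepsilon w\|\mathcal E)\le D(P\|\mathcal E)=G(P,\Pi).$$

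So the derivative of the left side at $\varepsilon=0$, which is $\sum_{z\in s(P)}w(z)\ln\frac{P(z)}{\Pi(z)}$, vanishes. As $w$ is arbitrary, $P/\Pi$ is constant on $s(P)$. This is (A₁).

Now let $v\in\mathcal K$ and let $\varepsilon>0$ be small. Comparing $[u+\varepsilon v]$ with $u$ and using homogeneity,

$$\overline D(u+\varepsilon v\|\nu)\le(u+\varepsilon v)^+(Z)\,\overline D(u\|\nu)=(1+\varepsilon\beta(v))\,\overline D(u\|\nu).$$

Expanded term by term, the left side is

$$\overline D(u\|\nu)+\varepsilon\alpha(v)+\varepsilon\,v(S)+v(T)\,\varepsilon\ln\varepsilon+O(\varepsilon^2).$$

Since $v(T)=-v(S)$, it follows that

$$\alpha(v)+(1-\ln\varepsilon)\,v(S)\le\beta(v)\,\overline D(u\|\nu)+O(\varepsilon).$$

Letting $\varepsilon\downarrow0$ shows $v(S)\le0$. The same holds for $-v$, which gives (B₂), and the limit then gives (B₀). On the vectors supported in $S$ both $\alpha$ and $\beta$ are linear, so (B₀) for $\pm v$ gives (B₁). ∎

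## VI. Proofs of the main results

*Proof of Theorem 2:* Inequalities (1) and (2) are (4) and (5). Lemma 3 turns their cases of equality into the stated ones. ∎

*Proof of Theorem 1:* By Lemmas 4 and 7, every quasi-critical measure and every local maximizer, in either problem, belongs to a matched pair. By Lemma 3, the mappings $\Psi$ and $u\mapsto u^+$ exchange the members of such a pair. It thus suffices to show, for matched $P$ and $u$, that each of the three properties holds for $P$ exactly when it holds for $u$.

For quasi-criticality this is Lemma 5. For criticality it then follows from Lemma 6.

Local maximality is transferred by continuity, as in [7], [8]. Let $u$ be a local maximizer. If $P'$ is close to $P$, then $P'\notin cl(\mathcal E)$, and $\Psi(P')$ is close to $u$ by Lemma 1. By (4) and Lemma 3,

$$D(P'\|\mathcal E)\le F(\Psi(P'))\le F(u)=D(P\|\mathcal E).$$

Conversely, let $P$ be a local maximizer. If $w\in\mathcal U$ is close to $u$, then $w^+$ is close to $P$. By (5) and Lemma 3,

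$$F(w)\le D(w^+\|\mathcal E)\le D(P\|\mathcal E)=F(u).$$

This proves (i)–(iii). Local maximizers of (B) are critical by Lemma 7. By (ii) and (iii), so are those of (A). ∎

## VII. Example

The following family illustrates Lemma 6 with $T\neq\emptyset$. Let $Z=\{1,2,3,4\}$, let $f$ be the indicator of $\{1,2\}$, and let $\nu=(1,a,1,b)$ with $a,b>0$. The kernel consists of the vectors $v=(x,-x,y,-y)$, and $\overline D(v\|\nu)=x\ln a+y\ln b$. The set $\mathcal U$ is the boundary $|x|+|y|=1$ of a square.

For $u=(1,-1,0,0)$, the pm $Q_u=(1,a,0,0)/(1+a)$ lies in $cl(\mathcal E)$. Hence $u$ is matched with $P=(1,0,0,0)$, and $D(P\|\mathcal E)=\ln(1+a)$. Condition (B₂) holds, so both are quasi-critical for all $a$ and $b$.

Here $T=\{3,4\}$, and $\mathcal E^\Pi$ consists of the single pm $(1,b)/(1+b)$. Conditions (A₃) and (B₀) read, respectively,

$$\max\{\ln(1+b),\,\ln(1+1/b)\}\le\ln(1+a)\qquad\text{and}\qquad y\ln b\le|y|\ln a,\quad y\in\mathbb R.$$

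Each is equivalent to $a\ge\max\{b,1/b\}$.

## References

Numbered items of [1], [8] and [9] refer to the arXiv versions.

[1] K. Audenaert, B. Bergh, N. Datta, M. G. Jabbour, Á. Capel and P. Gondolf (2024) Continuity bounds for quantum entropies arising from a fundamental entropic inequality. arXiv:2408.15306.

[2] N. Ay (2002) An information-geometric approach to a theory of pragmatic structuring. *Ann. Probab.* **30** 416–436.

[3] O. Barndorff-Nielsen (1978) *Information and Exponential Families in Statistical Theory.* Wiley, New York.

[4] M. Berta, L. Lami and M. Tomamichel (2024) Continuity of entropies via integral representations. arXiv:2408.15226.

[5] I. Csiszár and F. Matúš (2003) Information projections revisited. *IEEE Trans. Inform. Theory* **49** 1474–1490.

[6] F. Matúš (2007) Optimality conditions for maximizers of the information divergence from an exponential family. *Kybernetika* **43** 731–746.

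[7] F. Matúš and J. Rauh (2011) Maximization of the information divergence from an exponential family and criticality. In: *Proc. ISIT 2011*, St. Petersburg, 809–813.

[8] J. Rauh (2011) Finding the maximizers of the information divergence from an exponential family. *IEEE Trans. Inform. Theory* **57** 3236–3247. arXiv:0912.4660.

[9] J. Rauh and F. Matúš (2020) Maximizing the Bregman divergence from a Bregman family. *Kybernetika* **56** 875–885. arXiv:2001.08813.
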